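# Describing and Learning the Solution Set of an ODE: Metric Entropy, Sample Complexity, and the Log-Lipschitz Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Bölcskei proposed to compare ODEs by the Hausdorff distance between their solution sets. They bounded the resulting metric entropy and sample complexity for linear and Lipschitz classes. We study these quantities for vector fields with an arbitrary concave modulus of continuity $\omega$ on a time horizon $T$. In dimension $d\ge3$ we prove that the metric entropy, that is, the number of bits needed to describe a solution set to accuracy $\epsilon$, is
$$\epsilon^{-d}\,2^{\Theta(T\omega(\epsilon)/\epsilon)}$$
once $T\omega(\epsilon)/\epsilon$ exceeds a constant. The same formula gives the number of random trajectories needed to learn the solution set. In every dimension $d\ge2$, both quantities are polynomial in $1/\epsilon$ if and only if $\omega$ is log-Lipschitz. For $\alpha$-Hölder fields both are $2^{\Theta(\epsilon^{\alpha-1})}$, although the vector field itself can be described and identified at polynomial cost. In dimension one, the Hölder entropy is only of order $\epsilon^{-1}\log(1/\epsilon)$. All lower bounds are attained by equations with unique solutions.

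## 1 Introduction

A differential equation learned from data [2] is usually judged by the solutions it produces. Pan and Bölcskei [1] made this criterion precise by measuring the distance between two ODEs as the Hausdorff distance between their solution sets. They raised two quantitative questions. How large is a class of ODEs in this distance, in the sense of metric entropy? How many observed solutions does it take to learn a member of the class?

Their distance does not require uniqueness of solutions, so it remains meaningful far below Lipschitz regularity. The complexity results of [1], however, concern only linear and Lipschitz equations. They come from bounding the Hausdorff distance on both sides by powers of $\|f-\tilde f\|_\infty$, and they suggest that a class of ODEs is about as complex as its class of vector fields. For Hölder fields no such upper bound is available and, to our knowledge, neither question has been answered.

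We answer both, and find that solution sets can be exponentially more complex than vector fields. If the fields have modulus of continuity $\omega$ and the horizon is $T$, the governing quantity is
$$\Lambda=\Lambda(\epsilon):=T\omega(\epsilon)/\epsilon .$$
Up to a constant, this counts how often within the horizon a separation of size $\epsilon$ can double. We show that for $d\ge 3$ the metric entropy and the sample complexity both equal $\epsilon^{-d}2^{\Theta(\Lambda)}$ (Theorems 4.1 and 5.1). Together with separate arguments for $d=1,2$, this gives the following picture.

1. **Hölder equations are exponentially complex.** For $d\ge2$, an $\alpha$-Hölder field can be described with $O(\epsilon^{-d/\alpha})$ bits [3], while its solution set can require $2^{\Theta(\epsilon^{\alpha-1})}$ bits. The covering numbers are doubly exponential. This does not happen for $d=1$.
2. **Polynomial complexity is equivalent to log-Lipschitz regularity** for $d\ge2$ (Theorem 5.3). The threshold lies strictly between the Lipschitz condition and Osgood's uniqueness condition.
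3. **No finite smoothness removes the exponential cost of a long horizon** for $d\ge3$ (Corollary 4.1).

Table 1 lists representative cases. The two sampling models are defined in Section 5.

| $\omega(u)$ for small $u$ | Dimension | Metric entropy | Random trajectories | Designed experiments |
|---|---|---|---|---|
| $Lu\log(1/u)$ | $d\ge3$ | $\epsilon^{-d-\Theta(LT)}$ | $\epsilon^{-d-\Theta(LT)}$ | polynomial |
| $u\log^p(1/u)$, $p>1$ | $d\ge2$ | $2^{\Theta(\log^p(1/\epsilon))}$ | $2^{\Theta(\log^p(1/\epsilon))}$ | $\infty$ |
| $u^\alpha$, $0<\alpha<1$ | $d\ge2$ | $2^{\Theta(\epsilon^{\alpha-1})}$ | $2^{\Theta(\epsilon^{\alpha-1})}$ | $\infty$ |
| $u^\alpha$, $0<\alpha<1$ | $d=1$ | $\Theta(\epsilon^{-1}\log(1/\epsilon))$ | not treated | not treated |

*Table 1: Bits and trajectories needed to determine a solution set to accuracy $\epsilon$.*

*Organization of the paper.* Section 2 discusses earlier work and the ideas we borrow. Section 3 defines the classes and the distance. Metric entropy is treated in Section 4 and sample complexity in Section 5. The proof for scalar equations is in Appendix A.

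### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|x\|=\max_{0\le t\le T}|x(t)|$ for the norm of a curve. Distances between curves and sets of curves refer to this norm. Derivatives of vector fields are measured in operator norm, floors of vectors are taken componentwise, and $e_1$ is the first coordinate vector. The logarithm $\log$ has base 2 and $\ln$ is the natural logarithm. The positive constants $c,C$ depend only on $d$ and may change from line to line. Constants implied by $O$, $\Theta$ and $\asymp$ may depend on all fixed parameters.

## 2 Related literature

The closest work is [1]. It proves that linear ODEs have metric entropy of order $d^2\log(1/\epsilon)$. For scalar Lipschitz fields with compact support, it shows that the logarithm of the entropy has order $\log(1/\epsilon)$. It also gives polynomial sample bounds for identifying linear and Lipschitz fields. For scalar Hölder fields it bounds the Hausdorff distance from below in terms of the distance between the fields.

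Zhu and Mirzaei [4] cover the union of all solution sets of a class of Lipschitz ODEs, and Pan, Hutter and Bölcskei [5] study the entropy of classes of input–output systems. Schötz [6] and Schötz and Siebel [7] obtain minimax rates for estimating a vector field that is at least Lipschitz. These works concern different objects from the family of solution sets studied here.

Our upper bound combines the grid encoding of Kolmogorov and Tikhomirov [3] with the orbit counting behind the classical bound on the topological entropy of a Lipschitz map [8]. Below Lipschitz regularity, topological entropy is generically infinite; see de Faria, Hazard and Tresser [9] for maps and Johansson and Mescolini [10] for velocity fields. Berger and Bochi [11] obtain superpolynomial complexity for the ergodic decomposition of a single system.

Those results measure the complexity of one system. A large number of orbits does not by itself give a large number of distinguishable *sets* of orbits. For example, by the shadowing lemma [8], a small perturbation of an Anosov map changes its set of orbits only slightly. The main task in our lower bounds is to make exponentially many orbits individually and independently switchable.

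For $d\ge3$ we use three known devices: alternating shears as in Pierrehumbert [12], the coding of orbits in the anti-integrable regime of Aubry and Abramovici [13], and an imperfect time reversal, as in the Loschmidt echo [14]. The passage from switchable orbits to a sample bound follows the standard unseen-labels argument of learning theory [15].

## 3 Problem Setup

### 3.1 Classes of ordinary differential equations

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is subadditive and satisfies
$$\omega(s)\min\{1,u/s\}\le\omega(u)\le\omega(s)\max\{1,u/s\}\qquad(u\ge0,\ s>0).\tag{1}$$
We call $\omega$ *log-Lipschitz* if $\omega(u)=O(u\log(1/u))$ as $u\to0$, and *Osgood* if $\int_0^1du/\omega(u)=\infty$.

**Definition 3.1.** Given $K>0$ and a modulus $\omega$, let
$$\mathcal F_\omega=\{f:\mathbb R^d\to\mathbb R^d\ \mid\ |f(x)|\le K,\ \ |f(x)-f(y)|\le\omega(|x-y|)\ \text{ for all }x,y\}.$$
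We identify $f$ with the equation $\dot x=f(x)$.

### 3.2 Hausdorff distance and metric entropy

Fix $D,T>0$, and put $I=[-D,D]^d$ and $R=D+KT$.

**Definition 3.2** (following [1]). The *solution set* $\mathcal B(f)$ consists of all $C^1$ solutions of $\dot x=f(x)$ on $[0,T]$ with $x(0)\in I$. The Hausdorff distance between two equations is
$$d_H(f,\tilde f)=\max\Big\{\sup_{x\in\mathcal B(f)}\operatorname{dist}(x,\mathcal B(\tilde f)),\ \sup_{\tilde x\in\mathcal B(\tilde f)}\operatorname{dist}(\tilde x,\mathcal B(f))\Big\}.$$
The *metric entropy* $H(\epsilon)$ is the logarithm of the least number of closed $d_H$-balls of radius $\epsilon$ that cover $\mathcal F_\omega$.

By the theorems of Peano and Arzelà–Ascoli, $\mathcal B(f)$ is nonempty and compact. Its elements take values in $[-R,R]^d$. Throughout we assume
$$0<\epsilon\le D/80,\qquad\omega(\epsilon)\le K.\tag{2}$$

**Remark 3.1.** The classes in [1] bound only $|f(0)|$. For fixed parameters this makes no difference. By (1) and Grönwall's inequality, all solutions then stay in a fixed ball. Composing $f$ with the projection onto that ball gives a bounded field with the same modulus and the same solution set.

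## 4 Metric entropy of classes of ODEs

### 4.1 An upper bound in every dimension

We encode an equation by a coarse version of its vector field, together with the list of coarse itineraries that its solutions follow.

**Lemma 4.1** (Upper bound). *For every $d\ge1$ and every modulus,*
$$H(\epsilon)\le C(R/\epsilon)^d+C(D/\epsilon)^d\,2^{C\Lambda}.$$
*Moreover, each $\mathcal B(f)$ can be partitioned into at most $C(D/\epsilon)^d2^{C\Lambda}$ Borel sets of diameter at most $\epsilon$.*

*Proof.* Set
$$C_0=14\sqrt d,\qquad\eta=\epsilon/C_0,\qquad w=\omega(\eta)+\eta/T.$$
Put two fields in the same *group* if they give the same value of $\lfloor f(z)/w\rfloor$ at every $z\in\eta\mathbb Z^d\cap[-2R,2R]^d$. Since $K/w\le R/\eta$, there are at most $(4R/\eta)^d$ possible values at $z=0$. The value at one grid point leaves at most $3^d$ possibilities at an adjacent one. Hence there are at most $2^{C(R/\eta)^d}$ groups. Two fields in the same group differ on $[-R,R]^d$ by at most
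$$\sqrt d\,w+2\omega(\sqrt d\,\eta)\le3\sqrt d\,w.$$

Let $n=\lceil Tw/\eta\rceil\le C_0\Lambda+2$ and $t_j=jT/n$. The *itinerary* of a solution $x$ is the sequence $(\lfloor x(t_j)/\eta\rfloor)_{0\le j<n}$.

Suppose that $f,\tilde f$ lie in the same group, and that the itineraries of $x\in\mathcal B(f)$ and $\tilde x\in\mathcal B(\tilde f)$ agree in position $j$. Then $u=|x-\tilde x|$ satisfies $u(t_j)\le\sqrt d\,\eta$ and, by (1),
$$\dot u\le3\sqrt d\,w+\omega(u)\le\frac w\eta\big(u+(3\sqrt d+1)\eta\big)\quad\text{a.e.}$$
As $t_{j+1}-t_j\le\eta/w$, Grönwall's inequality gives
$$|x(t)-\tilde x(t)|\le e(4\sqrt d+1)\eta\le C_0\eta=\epsilon\qquad(t_j\le t\le t_{j+1}).\tag{3}$$

Within a group, each entry of an itinerary therefore has at most $(2C_0+2)^d$ possible successors. All fields of the group together produce at most
$$M_0=(4D/\eta)^d(2C_0+2)^{dn}\le C(D/\epsilon)^d2^{C\Lambda}$$
itineraries. By (3), two solutions with the same itinerary are within $\epsilon$ of each other, which proves the second assertion. It also follows that two fields of a group with the same set of itineraries satisfy $d_H\le\epsilon$. There are at most $2^{M_0}$ such sets per group, which proves the first assertion. ∎

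### 4.2 Dimension three and higher

The lower bounds for $d\ge2$ use families in which prescribed solutions can be switched on independently.

**Definition 4.1.** An *$(M,\epsilon)$-register* consists of Lipschitz fields $f_b\in\mathcal F_\omega$ indexed by $b\in\{0,1\}^M$, disjoint Borel sets $\Omega_1,\dots,\Omega_M\subset I$, and nonempty Borel sets $E_a\subset\Omega_a$. Writing $x_p^b$ for the solution of $\dot x=f_b(x)$ with $x(0)=p$, we require:

- **(R1)** For $p\in\Omega_a$, the curve $x_p^b$ depends on $b$ only through $b_a$.
- **(R2)** If $p\in E_a$, $b_a=1$ and $b'_a=0$, then $\operatorname{dist}(x_p^b,\mathcal B(f_{b'}))>2\epsilon$.

By (R2), the $2^M$ fields are pairwise more than $2\epsilon$ apart. A register thus gives
$$H(\epsilon)\ge M.\tag{4}$$
The bound persists if the centers of the covering may be arbitrary sets of curves. It therefore applies to every way of describing a solution set by finitely many bits.

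The next construction stirs a plane and then undoes the stirring, so that every point returns to its starting position. Between the two phases we insert exponentially many tiny vortices. A solution that meets a vortex can fail to return, and its path during the stirring reveals which vortex it met.

**Lemma 4.2** (Lower bound, normalized form). *Let $d\ge3$ and let $r\ge1$ be an integer. There is $A=A(d,r)\ge1$ with the following property. For all $S\ge7r$ and $Q\ge1$ there are an integer $M\ge Q^d3^{S/(14r)}/S$, distinct points $p_1,\dots,p_M\in[-1,Q+1]^d$, and smooth, divergence-free, nowhere vanishing fields $U_b$, $b\in\{0,1\}^M$, such that:*

1. *The derivatives of $U_b$ of orders $0,\dots,r$ are bounded by $A$.*
2. *The solution $X_a^b$ of $\dot X=U_b(X)$ on $[0,S]$ starting at $p_a$ depends on $b$ only through $b_a$.*
3. *If $b_a=1$ and some solution of $\dot X=U_{b'}(X)$ stays within $1/20$ of $X_a^b$ on $[0,S]$, then $b'_a=1$.*

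*Proof.* Put $\nu=\lfloor(S-1)/(6r)\rfloor$ and $n=3r\nu$. Then $\nu\ge\max\{1,S/(14r)\}$ and $2n+1\le S$.

*Step 1: stirring.* Fix a smooth $1$-periodic function $g$ with $g(u)=10u$ for $|u|\le1/4$. Consider the recurrence
$$y_{k+1}=y_{k-1}+g(y_k),\qquad1\le k\le n.\tag{5}$$
Its *state at step $k$* is $(y_k,y_{k+1})$ for even $k$ and $(y_{k+1},y_k)$ for odd $k$. The state at step $k$ is the image of the state at step $k-1$ under the time-one map of the divergence-free shear
$$G_k(Y^1,Y^2)=\begin{cases}(g(Y^2),0),&k\text{ odd},\\(0,g(Y^1)),&k\text{ even}.\end{cases}$$
Any one state determines the whole sequence.

A *word* is an integer sequence $m=(m_0,\dots,m_{n+1})$ with $m_0,m_1\in[0,Q]$ and
$$m_{k+1}-m_{k-1}=0\quad(1\le k\le n-\nu),\qquad m_{k+1}-m_{k-1}\in\{-1,0,1\}\quad(n-\nu<k\le n).$$
There are at least $Q^23^\nu$ words, and each is determined by its *tail* $(m_k)_{k\ge n-\nu}$.

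Given a word, set $z_0=z_{n+1}=0$ and consider the equations
$$z_k=\tfrac1{10}(m_{k+1}-m_{k-1}+z_{k+1}-z_{k-1}),\qquad1\le k\le n.$$
The right-hand side is a contraction of $[-\frac18,\frac18]^n$ into itself. Its fixed point gives a solution $y^m=m+z$ of (5) with
$$|y_k^m-m_k|\le1/8\quad\text{for all }k.\tag{6}$$

Let $P_m$ be the state of $y^m$ at step $n$, and let $\Delta_m$ be the closed disc about $P_m$ of radius $\rho=11^{-\nu}/8$. Suppose that $y$ solves (5) and that its state at step $n$ lies in $\Delta_m$. Put $\gamma=y-y^m$. Whenever $|\gamma_k|\le1/8$, both $y_k$ and $y^m_k$ lie in the same linear piece of $g$, so $\gamma_{k-1}=\gamma_{k+1}-10\gamma_k$. Starting from $|\gamma_n|,|\gamma_{n+1}|\le\rho$, induction gives $|\gamma_{n-j}|\le11^j\rho\le1/8$ for $j\le\nu$. Hence
$$|y_k-m_k|\le1/4\qquad(n-\nu\le k\le n+1).\tag{7}$$
In particular, the discs $\Delta_m$ are disjoint.

*Step 2: vortices.* Define $\lambda_{n+1}=0$, $\lambda_n=1$ and $\lambda_{k-1}=\lambda_{k+1}-10\lambda_k$. By induction, $|\lambda_{k-1}|\ge9|\lambda_k|$. Set $\kappa=1/(8|\lambda_0|)$. Since $\rho^r\ge88^{-r\nu}\ge9^{-n}$, we have
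$$\kappa\le9^{-n}/8\le\rho^r/8.\tag{8}$$
As $|\kappa\lambda_k|\le1/8$ for all $k$, the sequence $y^m+\kappa\lambda$ also solves (5). Its state at step $n$ is $P_m+\kappa\mathbf e$, where $\mathbf e$ is the coordinate vector of the slot that holds $y_n$. Its state at step $0$ is at distance at least $1/8$ from that of $y^m$.

Fix a smooth function $\chi$ with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[3/4,\infty)$. Let $J$ be the rotation of the plane by a right angle, and define
$$V_m(Y)=\kappa J\nabla\Big[\chi(|Y-P_m|/\rho)\,\langle J^{-1}\mathbf e,\,Y-P_m\rangle\Big].$$
This field is divergence-free and supported in $\Delta_m$. It equals $\kappa\mathbf e$ on the concentric disc of radius $\rho/2$, so its time-one map sends $P_m$ to $P_m+\kappa\mathbf e$. Its derivatives of order $j\le r$ are $O(\kappa\rho^{-j})$, which by (8) is bounded in terms of $r$ alone.

*Step 3: the fields.* Write points of $\mathbb R^d$ as $(s,Y,\xi)\in\mathbb R\times\mathbb R^2\times\mathbb R^{d-3}$. The indices are the triples $a=(i,m,l)$, where $i\in\mathbb Z\cap[0,Q/S]$, $m$ is a word, and $l\in(\mathbb Z\cap[0,Q])^{d-3}$. For $d=3$, omit $\xi$ and $l$. The number of indices is at least $Q^d3^\nu/S$.

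Fix a smooth $\beta\ge0$ supported in $[1/4,3/4]$ with integral $1$. For $1\le k\le2n+1$, *stage $k$ of block $i$* is the set where $s=iS+k-1+\sigma$ with $0\le\sigma<1$. On this set define
$$W_b(s,Y,\xi)=\beta(\sigma)\cdot\begin{cases}G_k(Y),&k\le n,\\[2pt]\sum_{m,l}b_{(i,m,l)}\,\chi(4|\xi-l|)\,V_m(Y),&k=n+1,\\[2pt]-G_{2n+2-k}(Y),&k\ge n+2.\end{cases}$$
Put $W_b=0$ elsewhere and $U_b=(1,W_b,0)$. This field is smooth, divergence-free and nowhere zero. The summands in stage $n+1$ have disjoint supports, so assertion 1 holds.

Along a solution, $s$ increases at unit speed and $\xi$ is constant. Crossing a stage applies to $Y$ the time-one map of the field that multiplies $\beta$. In particular, the last $n$ stages of a block invert the first $n$.

Let $p_a=(iS,y_0^m,y_1^m,l)$. These points are distinct, since $(y_0^m,y_1^m)$ determines $y^m$ and hence $m$. During $[0,S]$ the solution from $p_a$ is affected only by block $i$, and $Y(n)=P_m$. If $b_a=0$, it retraces $y^m$. If $b_a=1$, it moves to $P_m+\kappa\mathbf e$ and then retraces $y^m+\kappa\lambda$. This proves assertion 2 and shows that
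$$b_a=1\quad\Longrightarrow\quad|Y(2n+1)-Y(0)|\ge1/8.\tag{9}$$

*Step 4: separation.* Let $b_a=1$, and let $(\tilde s,\tilde Y,\tilde\xi)$ be a solution for $U_{b'}$ that stays within $1/20$ of $X_a^b$. Then $|\tilde s(0)-iS|\le1/20$. By the choice of the support of $\beta$, during each time interval $[k-1,k]$ with $k\le 2n+1$ this solution undergoes exactly stage $k$ of block $i$.

If $\tilde Y(n+1)=\tilde Y(n)$, then $\tilde Y(2n+1)=\tilde Y(0)$. This would give $|Y(2n+1)-Y(0)|\le1/10$, contrary to (9). So the solution is moved by a vortex: there are $m',l'$ with
$$b'_{(i,m',l')}=1,\qquad\tilde Y(n)\in\Delta_{m'},\qquad|\tilde\xi-l'|\le1/4.$$
Now $|l-l'|\le\frac1{20}+\frac14<1$, so $l'=l$. The points $\tilde Y(0),\dots,\tilde Y(n)$ are the states of a solution of (5). By (6) and (7),
$$|m_k-m'_k|\le\tfrac18+\tfrac1{20}+\tfrac14<1\qquad(k\ge n-\nu).$$
The tails agree, so $m'=m$ and $b'_a=1$. ∎

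Rescaling this construction gives our main entropy estimate.

**Theorem 4.1.** *Let $d\ge3$. There are $c,C>0$, depending only on $d$, such that for every modulus and all $D,K,T,\epsilon$ satisfying (2) and $\Lambda\ge C$,*
$$c\,(D/\epsilon)^d\,2^{c\Lambda}\ \le\ H(\epsilon)\ \le\ C\,(R/\epsilon)^d\,2^{C\Lambda}.$$
*The lower bound is attained by a register of smooth, divergence-free, nowhere vanishing fields.*

*Proof.* The upper bound is Lemma 4.1. For the lower bound apply Lemma 4.2 with $r=1$ and
$$\ell=40\epsilon,\qquad v=\frac{\omega(\epsilon)}{2A},\qquad Q=\frac D{2\ell},\qquad S=\frac{Tv}\ell=\frac\Lambda{80A}.$$
Set $f_b(x)=vU_b(x/\ell)$. Then $|f_b|\le K$ and, by (1),
$$|f_b(x)-f_b(y)|\le\omega(\epsilon)\min\{1,|x-y|/\epsilon\}\le\omega(|x-y|).$$
The solutions for $f_b$ are the curves $t\mapsto\ell X(vt/\ell)$, where $X$ is a solution for $U_b$. We have $\ell p_a\in I$ and $\ell/20=2\epsilon$. Since solution sets are compact, the sets $\Omega_a=E_a=\{\ell p_a\}$ give an $(M,\epsilon)$-register. Its size satisfies $M\ge Q^d3^{S/14}/S\ge c(D/\epsilon)^d2^{c\Lambda}$, and (4) applies. ∎

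The condition $\Lambda\ge C$ holds for all small $\epsilon$ unless $\omega$ is Lipschitz. For $\omega(u)=Lu$ it reads $LT\ge C$, and the theorem then shows that the entropy is exponential in the horizon. This remains true under any finite amount of smoothness.

**Corollary 4.1.** *Fix $d\ge3$, an integer $r\ge1$, $D,K>0$ and $\epsilon\le D/80$. For the class of $C^r$ fields whose derivatives of orders $0,\dots,r$ are bounded by $K$, we have $\log H(\epsilon)\asymp T$ as $T\to\infty$.*

*Proof.* The class is contained in $\mathcal F_\omega$ with $\omega(u)=Ku$. The proof of Lemma 4.1 partitions $\mathcal F_\omega$ into sets of diameter at most $\epsilon$, so its bound applies to subclasses. For the lower bound, repeat the preceding rescaling with the given $r$ and with $\ell=D/2$, $Q=1$, $v=K\min\{1,\ell^r\}/A$ and $S=Tv/\ell$. ∎

### 4.3 Dimension two

The preceding construction needs one dimension for the clock and two for stirring. In the plane we store information in time delays instead. Solutions travel along parallel lines and slow down at regularly spaced stops. Where the speed is low, the modulus permits very close lines to have very different waiting times.

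**Lemma 4.3** (Lower bound). *Let $d\ge2$, and let $q\ge2$ and $k\ge1$ be integers. Put*
$$\ell=6q\epsilon,\qquad M=q^k,\qquad\delta=\ell/M,\qquad\Gamma=\int_\delta^\ell\frac{du}{\omega(u)}.$$
*If $\ell\le D$, $\omega(\ell)\le K$ and $252k\Gamma\le T$, then there is an $(M,\epsilon)$-register. Its sets $\Omega_a$ partition $I$, and each $E_a$ has volume at least $\operatorname{vol}(I)/(2M)$.*

*Proof.* Since $\delta\le\ell/2$, we have $\ell/\omega(\ell)\le2\Gamma$.

*Step 1: adjustable delays.* For $j\in\mathbb Z$, call $c_j=4j\ell$ a *checkpoint* and $s_j=(4j-2)\ell$ a *stop*. Define
$$v_0(s)=\tfrac17\,\omega\Big(\min\big\{\ell,\ \delta+\min_j|s-s_j|\big\}\Big),\qquad v_*=\tfrac17\,\omega(\ell).$$
Within distance $\ell$ of a checkpoint, $v_0=v_*$. At speed $v_0$, the travel time between consecutive checkpoints is
$$\bar t=\int_0^{4\ell}\frac{ds}{v_0(s)}\le14\Gamma+\frac{4\ell}{v_*}\le70\Gamma.$$
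Let $\psi(s)=\max\{0,1-|s|/\delta\}$ and $\sigma=6\epsilon/v_*$. For $0\le i<q$, choose $\theta_i\in[0,1)$ such that
$$\int_0^{4\ell}\frac{ds}{v_0(s)\,(1-\theta_i\psi(s-2\ell))}=\bar t+i\sigma.\tag{10}$$
This is possible because the integral is continuous and increasing in $\theta_i$, and tends to infinity as $\theta_i\uparrow1$. Since $q\sigma=\ell/v_*\le14\Gamma$, all the times in (10) are at most $84\Gamma$.

*Step 2: the fields.* The indices are the sequences $a=(a_j)_{j\in\mathbb Z}$ in $\{0,\dots,q-1\}$ with $a_{j+k}=q-1-a_j$. There are $M$ of them. Each has period $2k$, and its entries over any period sum to $k(q-1)$.

Partition $[-D,D]$ into intervals $J_a$ of length $2D/M\ge2\delta$, and put
$$\zeta_a(y)=\min\{1,\,2\operatorname{dist}(y,\mathbb R\setminus J_a)/\delta\}.$$
Then $\zeta_a=1$ on at least half of $J_a$. Define
$$\Psi_b(x)=\sum_a\sum_jb_a\,\theta_{a_j}\,\psi(x_1-s_j)\,\zeta_a(x_2),\qquad f_b(x)=v_0(x_1)\,(1-\Psi_b(x))\,e_1.$$
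The summands of $\Psi_b$ are $(3/\delta)$-Lipschitz and are positive on disjoint sets. So $\Psi_b$ is their maximum, is $(3/\delta)$-Lipschitz, and takes values in $[0,\theta_{q-1}]$. Where $\Psi_b>0$, we have $v_0\le\omega(2\delta)/7\le2\omega(\delta)/7$.

Take points $x,y$ with $\Psi_b(x)\ge\Psi_b(y)$, and let $u=|x-y|$. Subadditivity and (1) give
$$\begin{aligned}|f_b(x)-f_b(y)|&\le|v_0(x_1)-v_0(y_1)|+v_0(x_1)\big(\Psi_b(x)-\Psi_b(y)\big)\\&\le\tfrac17\omega(u)+\tfrac27\omega(\delta)\min\{1,3u/\delta\}\le\omega(u).\end{aligned}$$
Thus $f_b\in\mathcal F_\omega$. It is Lipschitz because $\omega$ is Lipschitz on $[\delta,\infty)$.

Set $\Omega_a=\{p\in I:p_2\in J_a\}$ and $E_a=\{p\in I:\zeta_a(p_2)=1\}$. The coordinate $x_2$ is constant along solutions, so (R1) holds.

*Step 3: separation.* Let $p\in E_a$ and $b_a=1$. Since $(2k+1)\cdot84\Gamma\le T$, the solution $x_p^b$ passes $2k+1$ consecutive checkpoints $c_j$ at times $t_j\in[0,T]$. These times satisfy $t_j-t_{j-1}=\bar t+a_j\sigma$.

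Suppose that $\tilde x\in\mathcal B(f_{b'})$ is within $2\epsilon$ of $x_p^b$, and extend it to all times. Since $|\tilde x_1(t_j)-c_j|\le2\epsilon\le\ell$, it passes $c_j$ within time $2\epsilon/v_*=\sigma/3$ of $t_j$. Its travel time from $c_{j-1}$ to $c_j$ therefore differs from $\bar t+a_j\sigma$ by at most $2\sigma/3$.

If $\tilde x_2$ lies in no interval $J_{a'}$ with $b'_{a'}=1$, all its travel times equal $\bar t$. This forces $a_j=0$ over a whole period, which is impossible. Hence $\tilde x_2\in J_{a'}$ for some $a'$ with $b'_{a'}=1$. As $\zeta_{a'}\le1$, its travel times are at most $\bar t+a'_j\sigma$. It follows that $a'_j\ge a_j$ over a whole period. The two sums are equal, so $a'=a$ and $b'_a=1$. This proves (R2). ∎

**Theorem 4.2.** *Fix $d\ge2$ and $D,K,T>0$. As $\epsilon\to0$:*

1. *If $\omega(u)=Lu^\alpha$ with $L>0$ and $0<\alpha<1$, then $\log H(\epsilon)\asymp\epsilon^{\alpha-1}$.*
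2. *If $\omega(u)\asymp u\log^p(1/u)$ near $0$ with $p>1$, then $\log H(\epsilon)\asymp\log^p(1/\epsilon)$.*
3. *$H(\epsilon)$ is bounded by a polynomial in $1/\epsilon$ if and only if $\omega$ is log-Lipschitz.*

*Proof.* All upper bounds follow from Lemma 4.1. The lower bounds follow from (4) and Lemma 4.3, with the following choices.

In case 1, take $q=2$. Then $\Gamma\le(12\epsilon)^{1-\alpha}/((1-\alpha)L)$, so we may take $\log M=k\asymp\epsilon^{\alpha-1}$.

In case 2, take $q=\lfloor\epsilon^{-1/2}\rfloor$. Then $\ell\asymp\epsilon^{1/2}$ and $\Gamma=O(\log^{1-p}(1/\epsilon))$. We may take $k\asymp\log^{p-1}(1/\epsilon)$, which gives $\log M=k\log q\asymp\log^p(1/\epsilon)$.

In case 3, suppose that $\omega$ is not log-Lipschitz. Choose a sequence $\ell\to0$ along which $\ell\log(1/\ell)/\omega(\ell)\to0$. Put $q=\lceil1/\ell\rceil$ and $\epsilon=\ell/(6q)\ge1/(6q^2)$. For each fixed $k$, (1) gives
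$$\Gamma\le\frac{\ell}{\omega(\ell)}\,k\ln q\longrightarrow0.$$
Lemma 4.3 thus applies eventually along the sequence, with $M=q^k\ge(6\epsilon)^{-k/2}$. Since $k$ is arbitrary, no polynomial bound holds. ∎

### 4.4 Dimension one

For scalar equations, the dependence on $\Lambda$ is logarithmic.

**Theorem 4.3.** *Let $d=1$. There are absolute constants $c,C>0$ such that, for every modulus, under (2) and $\Lambda\ge C$,*
$$c\,(D/\epsilon)\log\Lambda\ \le\ H(\epsilon)\ \le\ C\,(R/\epsilon)\log\Lambda.$$
*In particular, $H(\epsilon)\asymp\epsilon^{-1}\log(1/\epsilon)$ for scalar $\alpha$-Hölder equations with $0<\alpha<1$.*

*Proof.* See Appendix A. ∎

**Remark 4.1.** On a bounded cube, $\alpha$-Hölder fields have uniform-norm entropy of order $\epsilon^{-d/\alpha}$ [3]. Their solution sets are thus simpler than the fields for $d=1$ and exponentially more complex for $d\ge2$. The explosion is not caused by nonuniqueness, since every field in a register is Lipschitz.

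## 5 Sample complexity in learning solution sets

We let the learner observe entire trajectories without noise, which only strengthens the lower bounds. Learners may be randomized and may return any set $\widehat{\mathcal B}$ of continuous curves.

### 5.1 Random trajectories

Let $\mu$ be a Borel probability measure on $\mathcal B(f)$. The learner receives $N$ independent solutions with law $\mu$. Random data need not reveal rare solutions, so we relax one half of the Hausdorff condition. The learner *succeeds* if
$$\sup_{y\in\widehat{\mathcal B}}\operatorname{dist}(y,\mathcal B(f))\le\epsilon\qquad\text{and}\qquad\mu\{x:\operatorname{dist}(x,\widehat{\mathcal B})\le\epsilon\}\ge\tfrac9{10}.\tag{11}$$
Let $N_{\rm rand}(\epsilon)$ be the least $N$ for which some learner succeeds with probability at least $2/3$ for all $f\in\mathcal F_\omega$ and all $\mu$. Define $N_{\rm unif}(\epsilon)$ in the same way, allowing only those $\mu$ under which $x(0)$ is uniform on $I$. Then $N_{\rm unif}\le N_{\rm rand}$.

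**Lemma 5.1** (Upper bound). *$N_{\rm rand}(\epsilon)\le C(D/\epsilon)^d2^{C\Lambda}$.*

*Proof.* Return the observed solutions, so that the first condition in (11) holds. Lemma 4.1 partitions $\mathcal B(f)$ into at most $M_0$ sets of diameter at most $\epsilon$. If their masses are $\mu_j$, the expected total mass of the sets that contain no sample is
$$\sum_j\mu_j(1-\mu_j)^N\le M_0/(eN).$$
For $N\ge12M_0$ this is at most $1/30$. By Markov's inequality, the second condition holds with probability at least $2/3$. ∎

**Lemma 5.2** (Lower bound). *If an $(M,\epsilon)$-register exists, then $N_{\rm rand}(\epsilon)>M/2$. For the register of Lemma 4.3, also $N_{\rm unif}(\epsilon)>M/2$.*

*Proof.* Choose a probability measure $\pi$ on $\bigcup_a\Omega_a$ with $\pi(E_a)\ge1/(2M)$ for all $a$. This is always possible, and for Lemma 4.3 the uniform measure on $I$ qualifies. Draw $b$ uniformly, and let $\mu$ be the law of $x_p^b$ with $p\sim\pi$.

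Suppose $N\le M/2$. Call $a$ *unseen* if no sampled initial value lies in $\Omega_a$. At least $M/2$ indices are unseen. Condition on the initial values, the bits of all other indices, and the learner's randomness. By (R1), this determines $\widehat{\mathcal B}$, while the unseen bits remain independent and uniform.

For $p\in E_a$, write $x_p^{\rm on}$ for the solution when $b_a=1$. Suppose first that $\operatorname{dist}(x_p^{\rm on},\widehat{\mathcal B})\le\epsilon$ for some unseen $a$ and some $p\in E_a$. Then, by (R2), the first condition in (11) fails whenever $b_a=0$, which has probability $1/2$.

Otherwise, every unseen $a$ with $b_a=1$ contributes uncovered mass at least $1/(2M)$. With probability at least $1/2$ there are at least $M/4$ such indices. The uncovered mass is then at least $1/8$, and the second condition fails.

In both cases the conditional failure probability is at least $1/2$. Hence the learner fails with probability at least $1/2$ for some $b$. ∎

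Applying these lemmas to the registers in the proofs of Theorems 4.1 and 4.2 gives the following.

**Theorem 5.1.** *For $d\ge3$, under (2) and $\Lambda\ge C$,*
$$c\,(D/\epsilon)^d\,2^{c\Lambda}\ \le\ N_{\rm rand}(\epsilon)\ \le\ C\,(D/\epsilon)^d\,2^{C\Lambda}.$$
*For $d\ge2$, all three assertions of Theorem 4.2 hold with $H$ replaced by $N_{\rm rand}$ or by $N_{\rm unif}$.*

In particular, the exponential lower bound for Hölder equations already holds for uniformly distributed initial values, and for a learner that may ignore a tenth of them.

### 5.2 Designed experiments

Now the learner adaptively chooses initial values in $I$. For each one it receives a solution, selected arbitrarily if there are several. Let $N_{\rm des}(\epsilon)\in\mathbb N_0\cup\{\infty\}$ be the least number of experiments with which some learner, for every $f\in\mathcal F_\omega$, returns a set within Hausdorff distance $\epsilon$ of $\mathcal B(f)$ with probability at least $2/3$. Unlike (11), this requires all solutions to be covered.

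**Theorem 5.2.** *Let $d\ge2$ and $0<\delta<\epsilon$.*

1. *If $\int_\delta^\epsilon du/\omega(u)\ge T$, then $N_{\rm des}(\epsilon)\le\lceil\sqrt d\,D/\delta\rceil^d$.*
2. *If $\delta\le\epsilon/2$ and $\int_\delta^\epsilon du/\omega(u)<T/20$, then $N_{\rm des}(\epsilon)\ge\frac13(D/\delta)^{d-1}$.*

*Consequently, $N_{\rm des}(\epsilon)$ is finite for all small $\epsilon$ if and only if $\omega$ is Osgood.*

*Proof.* For assertion 1, use a $\delta$-net of $I$ of the stated size as initial values and return the observed solutions. We apply the classical Osgood estimate [16]. If two solutions $x,\tilde x$ start within $\delta$ of each other, then
$$Z(t)=\delta+\int_0^t\omega(|x(s)-\tilde x(s)|)\,ds$$
dominates their distance and satisfies $\dot Z\le\omega(Z)$. Thus $\int_\delta^{Z(t)}du/\omega(u)\le T$, and $Z(t)\le\epsilon$ on $[0,T]$.

For assertion 2, let $\omega_\delta(u)=\min\{\omega(u),u\omega(\delta)/\delta\}$. This is a Lipschitz modulus that agrees with $\omega$ on $[\delta,\infty)$. Choose a $2\delta$-separated set $\mathcal Z\subset\{z\in I:z_1=0\}$ with $|\mathcal Z|\ge(D/\delta)^{d-1}$. Define
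$$f_*(x)=\tfrac12\omega_\delta\big(\min\{\epsilon,\delta+|x_1|\}\big)e_1,\qquad f_z(x)=\tfrac12\omega_\delta\big(\min\{\epsilon,\delta+|x_1|,2|x-z|\}\big)e_1\quad(z\in\mathcal Z).$$
These fields are Lipschitz and belong to $\mathcal F_\omega$. Moreover, $f_z=f_*$ outside the open $\delta$-ball about $z$.

The constant curve $z$ belongs to $\mathcal B(f_z)$. In contrast, a solution for $f_*$ remains in $\{|x_1|\le2\epsilon\}$ for a time of at most
$$4\int_\delta^\epsilon\frac{du}{\omega(u)}+\frac{8\epsilon}{\omega(\epsilon)}\le20\int_\delta^\epsilon\frac{du}{\omega(u)}<T.$$
Hence $d_H(f_*,f_z)>2\epsilon$.

Each experiment runs along a line parallel to $e_1$, and this line meets at most one of the open balls. Run a learner with $N$ experiments on $f_*$. For some $z$, the probability that any of its lines meets the ball about $z$ is at most $N/|\mathcal Z|$. Off this event, the runs on $f_*$ and $f_z$ with the same internal randomness give the same output, which cannot be correct for both. Therefore $\frac23+\frac23\le1+N/|\mathcal Z|$, proving assertion 2.

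If $\omega$ is Osgood, assertion 1 applies for small $\delta$. If it is not, then for all small $\epsilon$ assertion 2 applies with arbitrarily small $\delta$. ∎

**Remark 5.1.** Identifying the vector field is much easier. An experiment started at $p$ reveals $f(p)=\dot x(0)$, so $O(\epsilon^{-d/\alpha})$ experiments determine an $\alpha$-Hölder field on $I$ to accuracy $\epsilon$. For $d\ge2$ and small $\epsilon$, no fixed number of experiments determines the solution sets of all such fields to that accuracy.

We can now collect the characterizations of polynomial complexity.

**Theorem 5.3.** *Fix $d\ge2$, $D,K,T>0$ and a modulus $\omega$. Each of the four quantities*
$$H(\epsilon),\qquad N_{\rm unif}(\epsilon),\qquad N_{\rm rand}(\epsilon),\qquad N_{\rm des}(\epsilon)$$
*is bounded by a polynomial in $1/\epsilon$ as $\epsilon\to0$ if and only if $\omega(u)=O(u\log(1/u))$ as $u\to 0$.*

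*Proof.* The first three quantities are covered by Theorems 4.2 and 5.1. If $\omega(u)\le Lu\ln(1/u)$ near $0$, the first part of Theorem 5.2 applies with $\delta=\epsilon^{\exp(LT)}$.

If $\omega$ is not log-Lipschitz, then along a sequence $\epsilon\to0$ and for each fixed $k\ge2$, (1) gives
$$\int_{\epsilon^k}^\epsilon\frac{du}{\omega(u)}\le\frac{k\,\epsilon\ln(1/\epsilon)}{\omega(\epsilon)}\longrightarrow0.$$
The second part of Theorem 5.2 with $\delta=\epsilon^k$ excludes every polynomial bound. ∎

For example, if $\omega(u)\asymp u\log(1/u)\log\log(1/u)$, then all initial value problems are well posed, yet none of the four quantities is polynomially bounded.

**Remark 5.2.** We have not determined the optimal constants in the exponents. For $d=2$, our results give the threshold for every modulus and the order of $\log H$ for the two scales in Theorem 4.2, but they do not give a formula for an arbitrary modulus.

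## Appendix A. Proof of Theorem 4.3

### A.1 Lower bound

Use Step 1 of the proof of Lemma 4.3 with $\ell=\delta=2\epsilon$. Then $v_0\equiv v_*=\omega(2\epsilon)/7$, $\bar t=8\epsilon/v_*$ and $\sigma=6\epsilon/v_*$, and (10) defines $\theta_i$ for every $i\ge0$.

Let $q$ be the largest integer with $\bar t+(q-1)\sigma\le T$, so that $q\ge\Lambda/42-4/3$. Let $n=\lfloor D/(8\epsilon)\rfloor$. For $a\in\{0,\dots,q-1\}^n$, put
$$f_a(x)=v_*\Big(1-\sum_{j=1}^n\theta_{a_j}\psi(x-s_j)\Big).$$
By (1) and (2), $f_a\in\mathcal F_\omega$.

The solution starting at $c_{j-1}\in I$ reaches $c_j$ at time $\bar t+a_j\sigma\le T$. As in Step 3 of that proof, a solution for $f_{a'}$ within $2\epsilon$ of it has the same travel time up to $2\sigma/3$. This forces $a'_j=a_j$. The $q^n$ fields are therefore pairwise more than $2\epsilon$ apart, and $H(\epsilon)\ge n\log q\ge c(D/\epsilon)\log\Lambda$.

### A.2 Upper bound

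We use three facts about scalar equations with bounded continuous $f$.

- Every solution is monotone. Indeed, $x(t)=x(t')$ implies $\int_t^{t'}\dot x^2=\int_t^{t'}f(x)\dot x=0$.
- Concatenations, pointwise maxima and pointwise minima of solutions are solutions.
- There are a minimal solution $x_-$ starting at $-D$ and a maximal solution $x_+$ starting at $D$ [16]. Every $x\in\mathcal B(f)$ satisfies $x_-\le x\le x_+$.

*Step 1: the record of a field.* Take $\eta=\epsilon/14$ and $w$ as in Lemma 4.1, so that $Tw/\eta\le14\Lambda+1$. Consider the grid points $z_k=k\eta$ in $[-2R,2R]$, and call $[z_k,z_{k+1}]$ *cell $k$*. Put
$$F_k=\lfloor f(z_k)/w\rfloor,\qquad h_k=\frac\eta{(|F_k|+2)w}\le\frac T2.$$
Then $|f|\le\eta/h_k$ on $[z_{k-1},z_{k+1}]$. Hence every solution satisfies
$$x(t)=z_k,\ \ |t'-t|\le h_k\quad\Longrightarrow\quad|x(t')-z_k|\le\eta.\tag{12}$$
Also $h_{k+1}/h_k\in[2/3,3/2]$, because $|F_{k+1}-F_k|\le1$.

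Let $\tau_k$ be the smaller of $4T$ and the infimum of the times in which a solution can travel from $z_k$ to $z_{k+1}$. If $\tau_k<4T$, the infimum is attained, by Arzelà–Ascoli. Put $\Sigma_k=\sum_{j<k}\tau_j$, where the sum starts at the leftmost grid point. The *record* of $f$ consists of:

1. the integers $F_k$ and $\lfloor\Sigma_k/h_k\rfloor$, and the list of cells that contain a zero of $f$;
2. the same data for the reflected field $x\mapsto-f(-x)$;
3. the itineraries of $x_-$ and $x_+$, as defined in Lemma 4.1.

The $F_k$ and the list of cells cost $CR/\eta$ bits. Given the $F_k$, so do the two itineraries, since $\Lambda\le KT/\epsilon\le R/\epsilon$.

It remains to count the values of $\lfloor\Sigma_k/h_k\rfloor$. There are three cases.

- If $F_k<0$, then $f(z_k)<0$ and $\tau_k=4T$.
- If $F_k\ge2$, then $f\ge(F_k-1)w$ on cell $k$, so $\tau_k\le4h_k$.
- If $F_k\in\{0,1\}$, then $\tau_k\le4T\le12(14\Lambda+1)h_k$.

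In each case, the integers $F_j$ and $\lfloor\Sigma_k/h_k\rfloor$ leave at most $C(1+\Lambda)$ possibilities for $\lfloor\Sigma_{k+1}/h_{k+1}\rfloor$. The whole record thus costs at most $C(R/\epsilon)\log(2+\Lambda)$ bits.

We now show that two fields $f,\tilde f$ with the same record satisfy $d_H(f,\tilde f)\le\epsilon$. Tildes mark the quantities of $\tilde f$. In particular, $|\tilde\Sigma_k-\Sigma_k|\le h_k$.

*Step 2: matching a solution.* We claim that each $x\in\mathcal B(f)$ is within $3\eta$ of a solution $\tilde x$ for $\tilde f$, with no restriction on $\tilde x(0)$. By reflection, we may assume that $x$ is nondecreasing.

Suppose first that the range of $x$ lies in the interior of a cell. If this cell contains a zero of $f$, it contains one of $\tilde f$, and a constant solution proves the claim. Otherwise $f>0$ on the cell, and crossing it takes longer than $T$. We then replace $x$ by the solution starting at the left endpoint, at the cost of an error $\eta$.

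It now suffices to approximate $x$ within $2\eta$ when its range contains a grid point. Let $z_i,\dots,z_j$ be the grid points in its range, visited at times $t_i<\dots<t_j$. Set
$$\tilde t_k=t_k+\tilde\Sigma_k-\Sigma_k.$$
For $i\le k<j$ we have $\tau_k\le T$. Hence $\tilde\tau_k\le T+h_k+h_{k+1}<4T$ is an actual crossing time for $\tilde f$. Moreover,
$$\tilde t_{k+1}-\tilde t_k-\tilde\tau_k=t_{k+1}-t_k-\tau_k\ge0.$$
This surplus vanishes if cell $k$ contains no zero, since the crossing time is then unique. We can therefore construct a nondecreasing solution $\tilde x$ with $\tilde x(\tilde t_k)=z_k$ for $i\le k\le j$: cross each cell in minimal time, and spend any surplus waiting at a zero in that cell.

Next we extend $\tilde x$ forward. Since $f(z_j)\ge0$, we have $F_j\ge0$ and $\tilde f(z_j)\ge0$. If cell $j$ contains a zero, let $\tilde x$ move toward the first zero of $\tilde f$ in the cell, and stay there if it arrives. If the cell contains no zero, then $t_j+\tau_j\ge T$, because $x$ does not reach $z_{j+1}$ by time $T$. Any continuation of $\tilde x$ then reaches $z_{j+1}$ no earlier than
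$$\tilde t_j+\tilde\tau_j=t_j+\tau_j+\tilde\Sigma_{j+1}-\Sigma_{j+1}\ge T-h_{j+1}.$$
In both cases, using (12), $\tilde x(T)\le z_{j+1}+\eta$.

The backward extension is symmetric. If cell $i-1$ contains a zero, we keep $\tilde x$ in that cell. Otherwise $\tilde x$ is at $z_{i-1}$ no later than $\tilde t_i-\tilde\tau_{i-1}\le h_{i-1}$. In both cases $\tilde x(0)\ge z_{i-1}-\eta$.

Finally, (12) gives $|\tilde x(t_k)-z_k|\le\eta$ for $i\le k\le j$. Since both curves are nondecreasing, these bounds imply $\|x-\tilde x\|\le2\eta$. The claim follows.

*Step 3: correcting the initial value.* Put
$$\hat x=\max\{\tilde x_-,\min\{\tilde x,\tilde x_+\}\}.$$
This is a solution for $\tilde f$ with $\hat x(0)\in I$, so $\hat x\in\mathcal B(\tilde f)$. By (3), $\|x_\pm-\tilde x_\pm\|\le\epsilon$. Since $x=\max\{x_-,\min\{x,x_+\}\}$, we obtain
$$\|x-\hat x\|\le\max\{3\eta,\epsilon\}=\epsilon.$$
Exchanging $f$ and $\tilde f$ gives $d_H(f,\tilde f)\le\epsilon$. ∎
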